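\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vs}{V^{\mathrm{sim}}}
\newcommand{\Vq}{V^{\mathrm{seq}}}
\newcommand{\Vj}{V^{\mathrm{joint}}}
\newcommand{\spn}{\operatorname{span}}

\title{\sc Promoting Dormant Projects to an Investor Who Can Learn: Optimal Sequential Evaluation and Sharp Bounds for Simultaneous Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government promotes independent investment projects with fixed spillovers by publishing a separate evaluation of each. The investor can then buy project-specific tests of her own, adaptively and from arbitrary finite menus. Projects are \emph{dormant}: none is worth funding or testing at the prior. Ties favor the government. When evaluations can be run in sequence, we find the optimal policy for any number of projects and any matroid constraint on the portfolio. It certifies projects in order of spillover and earns at least $1-1/e$ of the value of unrestricted persuasion. When evaluations are simultaneous and at most one project can be funded, the worst-case share is exactly $1/2$ if the investor can only verify projects fully, and exactly $1/e$ with arbitrary tests. Over all matroid constraints, simultaneous evaluation guarantees no positive share. We characterize the families of matroids on which it does.
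\end{abstract}

\section{Introduction}

Governments often want private investors to finance projects whose social value exceeds their private return. Rhee, Shim, and Zhang (2021), henceforth RSZ, propose to study such industrial policy as information design. Two features separate their problem from standard Bayesian persuasion. First, the government evaluates each project on its own, so the report on one project cannot depend on the quality of another. Second, the investor can investigate the projects herself after reading the reports. How easily she can do so measures financial development.

RSZ consider two projects with identically distributed binary returns, binary signals, and policies meant to deter all investigation. This paper asks the general questions behind that example. What is the best way to evaluate many projects separately? How much does the government lose relative to one joint report? And how does that loss depend on the investor's ability to learn?

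The difficulty is that learning links the projects. A favorable report on one project gives the investor a fallback, which changes what she wants to learn about the others. Her problem contains search with optional inspection, which is NP-hard (Fu, Li, and Liu 2023). We obtain our answers without solving it in general. We allow any number of independent projects, arbitrary finite return distributions, and arbitrary finite menus of project-specific tests. The government receives a fixed spillover from each funded project, and ties are broken in its favor. Our main assumption is a market failure: without public information, no project is worth funding or investigating.

There are three main findings. First, if evaluations can be run one after another, the problem has an exact solution. The government visits projects in decreasing order of spillover, runs the pass/fail experiment that would be optimal if that project were alone, and skips projects for which the portfolio no longer has room. This earns at least $1-1/e$ of the value of the best joint report.

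Second, suppose that evaluations are simultaneous and one project can be funded, as in RSZ. The worst-case share of the joint value is then exactly as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & No tests & Full verification only & Arbitrary tests\\
\hline
Sequential evaluation & $1-1/e$ & $1-1/e$ & $1-1/e$\\
Simultaneous evaluation & $1-1/e$ & $1/2$ & $1/e$\\
\hline
\end{tabular}
\end{center}
The first column is essentially known. The bound $1/e$ is tight even if the government only wants \emph{some} project to be funded. In our example, giving the investor one cheap preliminary screen changes no project's stand-alone funding probability. Yet it lowers the highest probability of investment under simultaneous evaluation from nearly $1$ to nearly $1/e$.

Third, with larger portfolios the loss from simultaneous evaluation is governed by the prophet inequality for non-adaptive rules. The worst-case loss has order $\sqrt{\ln k/k}$ when any $k$ projects can be funded. For general matroid constraints it can be almost total, although the share is always at least $1-1/e$ when the investor cannot learn.

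Lastly, we let the government value financial returns as well, as in RSZ. With one funded project, the sharp bound $1/2$ under verification is unchanged, and a constant guarantee survives with arbitrary tests.

\section{Related Literature}

The first related strand compares independent and joint signals in the framework of Kamenica and Gentzkow (2011). Dughmi and Xu (2016) and Gradwohl et al.\ (2022) build approximately optimal schemes from signals about single actions. The closest paper is Mirzavand Boroujeni, Iyer, and Cooper (2025). They prove the tight share $1-(1-1/n)^n$ for a receiver who picks one of $n$ independent locations. They also show that, when the sender values all locations equally, sending the stand-alone optimal signals is optimal among independent schemes. Jia, Wang, and Xu (2026) obtain a quadratic guarantee when the receiver cares about a sum of coordinates, and they too keep pooling signals rare. In none of these papers can the receiver learn.

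The second strand lets the receiver acquire information after persuasion (Bizzotto, R\"udiger, and Vigier 2020; Matyskov\'a and Montes 2023; Yang 2024), without restricting the sender to separate evaluations of competing projects. Our benchmark uses the idea of Matyskov\'a and Montes that the sender can do the receiver's learning for her. Ding et al.\ (2023) study competing senders who face a searcher, and Doval (2018) studies optional inspection. Kuksov and Villas-Boas (2010) and Ke, Shen, and Villas-Boas (2016) show that more or better options can reduce purchases when evaluation is costly. Our $1/e$ example shows that such an effect can withstand every simultaneous information policy.

The third strand concerns prophet inequalities, which have been applied to online persuasion (Hahn, Hoefer, and Smorodinsky 2020) and delegation (Kleinberg and Kleinberg 2018). We borrow the threshold argument of Samuel-Cahn (1984) and Kleinberg and Weinberg (2012). Non-adaptive rules are studied by Hajiaghayi, Kleinberg, and Sandholm (2007), Chawla et al.\ (2020), and Feldman, Svensson, and Zenklusen (2021). The rate $\sqrt{\ln k/k}$ and the failure of such rules on general matroids are known from that literature; our contribution is the reduction to and from persuasion. We also use separate concavity as in Aumann and Hart (1986), the representation of sampling costs in Morris and Strack (2019), and the collision calculation behind slotted ALOHA (Roberts 1975).

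Section 3 presents the model, Section 4 treats a single project, Section 5 contains the main results, and Section 6 concludes. Proofs are in the Appendix.

\section{The Model}

There is a policy maker (PM, he), an investor (she), and a set of projects $N=\{1,\dots,n\}$. Project $i$ has a state $\omega_i$ in a finite set, with prior $p_i$. States are independent. Funding $i$ gives the investor the net return $r_i(\omega_i)\in\mathbb R$ and gives PM the spillover $\mu_i\ge0$. Payoffs add across funded projects.

The feasible portfolios are the independent sets of a matroid $M$ on $N$ in which every single project is feasible. Examples are ``at most one project,'' ``at most $k$ projects,'' and nested sectoral limits. We write $P(M)$ for the convex hull of the indicator vectors of feasible sets. A \emph{basis} of $R\subseteq N$ is a maximal feasible subset of $R$, and $i\in\spn(R)$ means that adding $i$ to $R$ does not raise its rank.

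Each project has a finite, possibly empty, menu of \emph{tests}. A test on $i$ has a positive price and finitely many outcomes, whose distribution depends only on $\omega_i$. Tests can be repeated. Conditional on the states, their outcomes are independent of each other and of PM's signals. The investor buys tests adaptively, stops, and funds a feasible set, possibly empty. She maximizes expected returns minus expected prices. An optimal pure strategy exists because, after subtracting a constant, this is a dynamic program with finitely many actions and nonpositive rewards (Strauch 1966). We speak of \emph{verification} when each project has at most one test and that test reveals its state.

PM commits to a policy, and all its results are published before the investor acts. Among her optimal strategies, she follows one chosen by PM. We do not require PM to deter testing.

\begin{definition}[Information policies]
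A \emph{joint} policy is any finite signal about $(\omega_1,\dots,\omega_n)$. A \emph{sequential} policy has finitely many rounds. In each round PM chooses, as a function of the results published so far, one project and a finite experiment on its state. A \emph{simultaneous} policy runs one finite experiment on each project, all chosen in advance and run independently.
\end{definition}

The suprema of PM's expected payoff over these classes satisfy $\Vs\le\Vq\le\Vj$. Worst-case shares are infima over economies with $\Vj>0$. Unless stated otherwise, all economies satisfy the following assumption.

\begin{assumption}[Dormant projects]\label{as}
If any one project were the only project and nothing were disclosed, it would be optimal for the investor to buy no test and fund nothing.
\end{assumption}

In RSZ a project returns $1-c$ with probability $p$ and $-c$ otherwise, and can be verified at a price $\kappa$. There Assumption \ref{as} reads $p\le c$ and $p(1-c)\le\kappa$. RSZ assume $p<c$; the second condition is ours.

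\section{Benchmark Analysis: A Single Project}

Consider project $i$ alone. A strategy $\pi$ has expected payoff $u_\pi(\omega_i)$ in state $\omega_i$. For a nonnegative measure $\nu$ on states, with total mass $|\nu|$, let $W_i(\nu)=\sup_\pi\nu\cdot u_\pi$. Define
\[
K_i=\{\nu: W_i(\nu)=\nu\cdot r_i\},\qquad D_i=\{\nu:W_i(\nu)=0\}.
\]
We call $\nu\in K_i$ \emph{bankable}, since funding at once is optimal, and $\nu\in D_i$ \emph{dormant}. Both sets are closed convex cones, being defined by the inequalities $\nu\cdot u_\pi\le\nu\cdot r_i$ and $\nu\cdot u_\pi\le0$ respectively. For a belief $\beta$, let
\begin{equation}\label{eq:a}
a_i(\beta)=\max\{|\nu|:\nu\in K_i,\ \nu\le\beta\},\qquad a_i=a_i(p_i).
\end{equation}
The function $a_i(\cdot)$ is concave because $K_i$ is convex, and it equals $1$ at bankable beliefs. The number $a_i$ limits what PM can do for project $i$, even with the help of other projects.

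\begin{lemma}\label{lem:bank}
In any economy, with or without Assumption \ref{as}, fix a policy and an optimal strategy. Almost surely, when the investor stops and funds $i$, her belief about $\omega_i$ is bankable. Hence the measure $\nu_i(\omega)=\Pr(\omega_i=\omega,\ i\text{ is funded})$ is bankable, and $|\nu_i|\le a_i$.
\end{lemma}

A \emph{certificate} is a pass/fail experiment on one project after which the belief is bankable on a pass and dormant on a fail.

\begin{proposition}[Optimal policy for a single project]\label{prop:cert}
For each $y\in[0,a_i]$, project $i$ has a certificate that passes with probability $y$. In particular, $a_i$ is the highest probability with which $i$ can be funded when it is alone.
\end{proposition}

For an RSZ project, $a_i=p/\max\{c,1-\kappa/c\}$.

\section{Optimal Information Design with Many Projects}

Write $a=(a_1,\dots,a_n)$. The vector of funding probabilities lies in $P(M)$, so Lemma \ref{lem:bank} gives
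\begin{equation}\label{eq:lp}
\Vj\le\bar V:=\max\{\mu\cdot x: x\in P(M),\ x\le a\}.
\end{equation}
Let $R(y)$ be the random set containing each $i$ independently with probability $y_i$. Let $F^+(y)$ and $F^-(y)$ be the expectations of the largest and the smallest total spillover of a basis of $R(y)$. Both are affine in each coordinate, and $F^+$ is nondecreasing.

\subsection{Sequential Evaluation}

A certified project is safe if it does not compete with other certified projects.

\begin{lemma}\label{lem:sep}
Suppose beliefs are independent across projects, bankable on a set $R$, and dormant outside $R$. Then some optimal strategy ignores all projects outside $R$ and funds, without testing it, every $i\in R$ with $i\notin\spn(R\setminus\{i\})$.
\end{lemma}

\emph{Greedy certification} visits the projects in decreasing order of $\mu_i$. If $i$ together with the projects passed so far is feasible, it runs a certificate that passes with probability $a_i$. Otherwise it does not evaluate $i$.

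\begin{theorem}[Optimal sequential policy]\label{thm:seq}
Under Assumption \ref{as}, for every matroid and all menus of tests, greedy certification is optimal among sequential policies, and
\[
\Vq=F^+(a)\ge(1-1/e)\,\Vj .
\]
If the investor has no tests, then $\Vs=\Vq$. The constant $1-1/e$ is best possible, even with no tests and at most one funded project.
\end{theorem}

Thus the return distribution and the learning technology of a project affect $\Vq$ only through $a_i$. Spillovers determine the order of the evaluations but not their design. Cheaper or additional tests shrink $K_i$, so while projects stay dormant they weakly lower the pass rates and $\Vq$.

\subsection{Simultaneous Evaluation}

With simultaneous certificates, several projects may pass. Proposition \ref{prop:cert} and Lemma \ref{lem:sep} give, for every $0\le y\le a$,
\begin{equation}\label{eq:safe}
\Vs\ge\sum_i\mu_iy_i\Pr\bigl(i\notin\spn(R(y)\setminus\{i\})\bigr).
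\end{equation}
This bound gives no credit for passed projects that compete. Under verification, more can be said.

\begin{lemma}\label{lem:ver}
Suppose at most one project can be funded and the technology is verification. In the situation of Lemma \ref{lem:sep} with $R\ne\emptyset$, some optimal strategy funds a member of $R$ with probability one.
\end{lemma}

\begin{theorem}[Sharp bounds for simultaneous evaluation]\label{thm:sim}
Among economies that satisfy Assumption \ref{as} and in which at most one project can be funded, the infimum of $\Vs/\Vj$ equals
\begin{enumerate}
\item[(i)] $1/2$ under verification;
\item[(ii)] $1/e$ with arbitrary tests.
\end{enumerate}
Both guarantees are achieved by certificates. Both constants are unchanged if $\Vj$ is replaced by $\Vq$.
\end{theorem}

The constants reflect what happens when several projects pass. Without tests, certificates can leave the investor no rent, so she is willing to fund PM's favorite. Under verification she may keep a rent and fund his least favorite. With arbitrary tests she may fund nothing. Before paying for an audit of one project, she screens her fallback in the hope of saving that expense. When the screen brings no good news, the fallback is no longer bankable.

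\begin{corollary}[A cheap screen can depress investment]\label{cor}
For every $\varepsilon>0$ there is a verification economy with identical dormant projects, $\mu_i=1$, and at most one funded project, in which $\Vs\ge1-\varepsilon$ and the following holds. Adding one test per project, priced below $\varepsilon$ times the price of verification, preserves Assumption \ref{as}, every $a_i$, and $\Vq$, but gives $\Vs\le1/e+\varepsilon$.
\end{corollary}

\subsection{Larger Portfolios}

Let $\rho(M)$ be the infimum of $\Vs/\Vj$ over economies with constraint $M$ and arbitrary tests. Let
\[
\gamma(M)=\inf\Bigl\{\max_{0\le y\le x}\frac{F^-(y)}{\mu\cdot x}: x\in P(M),\ \mu\ge0,\ \mu\cdot x>0\Bigr\}.
\]
This is the ex ante prophet constant of $M$ for non-adaptive rules. Item $i$ is available with probability $x_i$, the rule fixes in advance how often to consider it, and items arrive in the worst order. The link between $\rho$ and $\gamma$ is that an investor who samples can act as this worst order.

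\begin{proposition}[Learning can reverse PM's ranking]\label{prop:embed}
Fix $M$, $\mu\ge0$, $x\in(0,1)^n$, and $\varepsilon>0$. There is an economy satisfying Assumption \ref{as}, with binary states and one noisy test per project, such that $a\ge x$ and
\[
\Vs\le\max_{0\le y\le x}F^-(y)+\varepsilon .
\]
\end{proposition}

\begin{theorem}[Portfolio constraints]\label{thm:port}
Under Assumption \ref{as} and with arbitrary tests:
\begin{enumerate}
\item[(i)] For every matroid,
\[
(1-1/e)\,\rho(M)\le\gamma(M)\le\rho(M)\bigl(1-\ln\rho(M)\bigr).
\]
Hence $\rho$ is bounded away from zero on a family of matroids if and only if $\gamma$ is.
\item[(ii)] If any $k$ projects can be funded, the worst-case share over all $n$ is $1-\Theta(\sqrt{\ln k/k})$ as $k\to\infty$.
\item[(iii)] The infimum of $\rho(M)$ over all matroids is $0$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:seq}, the collapse in (iii) requires both simultaneous evaluation and an investor who can learn.

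\subsection{A Government That Also Values Returns}

In RSZ, PM receives the net return in addition to the spillover. This is the case $\alpha=1$ below.

\begin{proposition}[Returns in PM's objective]\label{prop:alpha}
Suppose Assumption \ref{as} holds, at most one project can be funded, and funding $i$ gives PM $\mu_i+\alpha r_i(\omega_i)$ for a fixed $\alpha\ge0$. The infimum of $\Vs/\Vj$ equals $1/2$ under verification. With arbitrary tests it lies in $[1/(1+e),\,1/e]$.
\end{proposition}

\section{Conclusion}

When the market would ignore every project, separate evaluations retain a large share of the power of information design, provided that they can be sequenced. When they are simultaneous, the guaranteed share depends on how the investor can learn. With one funded project it falls from $1-1/e$ to $1/2$ and then to $1/e$.

One caveat is that Assumption \ref{as} cannot simply be dropped. Suppose there are no tests and one project can be funded. Let one project have return $0$ and spillover $1$. Let two rivals have no spillover and return $-1$ with a small probability $\delta$ and $1$ otherwise. Announcing whether some rival is bad gives $\Vj\ge2\delta-\delta^2$. The first project is funded only if each rival is bad with posterior probability at least $1/2$. Under a sequential policy the product of these two probabilities is a martingale, so $\Vq\le4\delta^2$. We leave open the optimal policy when some projects are not dormant, and the exact constant for arbitrary tests in Proposition \ref{prop:alpha} when $\alpha>0$.

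\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aumann, R., and S. Hart (1986). Bi-convexity and bi-martingales. \emph{Israel J. Math.} 54.

Bizzotto, J., J. R\"udiger, and A. Vigier (2020). Testing, disclosure and approval. \emph{J. Econ. Theory} 187.

Calinescu, G., C. Chekuri, M. P\'al, and J. Vondr\'ak (2007). Maximizing a submodular set function subject to a matroid constraint. \emph{IPCO}.

Chawla, S., K. Goldner, A. Karlin, and J. B. Miller (2020). Non-adaptive matroid prophet inequalities. arXiv:2011.09406.

Ding, B., Y. Feng, C.-J. Ho, W. Tang, and H. Xu (2023). Competitive information design for Pandora's box. \emph{SODA}.

Doval, L. (2018). Whether or not to open Pandora's box. \emph{J. Econ. Theory} 175.

Dughmi, S., and H. Xu (2016). Algorithmic Bayesian persuasion. \emph{STOC}.

Feldman, M., O. Svensson, and R. Zenklusen (2021). Online contention resolution schemes with applications to Bayesian selection problems. \emph{SIAM J. Comput.} 50.

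Fu, H., J. Li, and D. Liu (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. \emph{STOC}.

Gradwohl, R., N. Hahn, M. Hoefer, and R. Smorodinsky (2022). Algorithms for persuasion with limited communication. \emph{Math. Oper. Res.} 47.

Hahn, N., M. Hoefer, and R. Smorodinsky (2020). Prophet inequalities for Bayesian persuasion. \emph{IJCAI}.

Hajiaghayi, M., R. Kleinberg, and T. Sandholm (2007). Automated online mechanism design and prophet inequalities. \emph{AAAI}.

Jia, S., K. Wang, and R. Xu (2026). Persuasion by parts. arXiv:2611.02845.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. \emph{Amer. Econ. Rev.} 101.

Ke, T., Z.-J. Shen, and J. M. Villas-Boas (2016). Search for information on multiple products. \emph{Management Sci.} 62.

Kleinberg, J., and R. Kleinberg (2018). Delegated search approximates efficient search. \emph{EC}.

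Kleinberg, R., and S. M. Weinberg (2012). Matroid prophet inequalities. \emph{STOC}.

Kuksov, D., and J. M. Villas-Boas (2010). When more alternatives lead to less choice. \emph{Marketing Sci.} 29.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10.

Matyskov\'a, L., and A. Montes (2023). Bayesian persuasion with costly information acquisition. \emph{J. Econ. Theory} 211.

Mirzavand Boroujeni, N., K. Iyer, and W. Cooper (2025). Decentralized signaling mechanisms. arXiv:2504.14163.

Morris, S., and P. Strack (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Rhee, K., M. Shim, and J. Zhang (2021). State-promoted investment for industrial reforms: An information design approach. arXiv preprint.

Roberts, L. (1975). ALOHA packet system with and without slots and capture. \emph{Comput. Commun. Rev.} 5.

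Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} 12.

Strauch, R. (1966). Negative dynamic programming. \emph{Ann. Math. Statist.} 37.

Yan, Q. (2011). Mechanism design via correlation gap. \emph{SODA}.

Yang, L. L. (2024). Information design with costly state verification. CRC TR 224 Discussion Paper 502.

}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:bank}]
Consider a history of positive probability at which the investor stops and funds a set containing $i$. If her marginal belief about $\omega_i$ were not bankable, she could keep the rest of the set and decide on $i$ by a strictly better stand-alone strategy. This is feasible because subsets of feasible sets are feasible, so it contradicts optimality. Thus $\nu_i$ is a countable sum of bankable measures, and it lies in the closed convex cone $K_i$. Also $\nu_i\le p_i$.
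\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
We first note that
\begin{equation}\label{eq:extract}
\text{if $\lambda\notin D_i$, there is a nonzero $\nu'\in K_i$ with $\nu'\le\lambda$.}
\end{equation}
Indeed, an optimal stand-alone strategy at the belief $\lambda/|\lambda|$ funds with positive probability, and Lemma \ref{lem:bank} applies to it.

Let $\nu$ attain $a_i$ in \eqref{eq:a}. Then $p_i-\nu$ is dormant, since otherwise \eqref{eq:extract} would give a larger bankable measure $\nu+\nu'\le p_i$. For $t\in[0,1]$, the measure $t\nu$ is bankable and $p_i-t\nu=t(p_i-\nu)+(1-t)p_i$ is dormant. So passing with probability $t\nu(\omega)/p_i(\omega)$ in state $\omega$ is a certificate with pass probability $ta_i$. Lemma \ref{lem:bank} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Let $C=\{i\in R:i\notin\spn(R\setminus\{i\})\}$. Fix any strategy and any $N'\subseteq N$. The expected returns minus prices from projects in $N'$ are at most the investor's value in the economy containing only $N'$. This is because, by independence, she could privately simulate all other projects in that economy.

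Apply this to each singleton outside $R$, to each singleton in $C$, and to $R\setminus C$. Her payoff is at most the expected return of $C$ plus her value for $R\setminus C$. She attains this bound by funding $C$ and acting optimally on $R\setminus C$, since adding $C$ to a feasible subset of $R\setminus C$ preserves feasibility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
\emph{Optimality.} Fix a sequential policy and an optimal strategy. Each step, whether an experiment or a test, updates the belief $\beta_i$ about one project and keeps beliefs independent. The function
\[
\Psi(\beta)=F^+\bigl(a_1(\beta_1),\dots,a_n(\beta_n)\bigr)
\]
is concave in each $\beta_i$, because $a_i(\cdot)$ is concave and $F^+$ is affine and nondecreasing in each coordinate. Hence $\Psi$ is a bounded supermartingale along the play. When the investor stops and funds $S$, Lemma \ref{lem:bank} gives $a_i(\beta_i)=1$ for $i\in S$, so $\Psi\ge\sum_{i\in S}\mu_i$. Optional stopping yields $\Vq\le F^+(a)$.

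Under greedy certification, the passed set is feasible and all other projects are dormant. By Lemma \ref{lem:sep} the passed set is funded. It is distributed as the greedy, hence maximum-weight, basis of $R(a)$. So $\Vq=F^+(a)$.

\emph{Comparison with joint policies.} For every matroid, $\mu\ge0$, and $x\in P(M)$, the correlation gap inequality (Calinescu et al.\ 2007; Yan 2011) gives
\begin{equation}\label{eq:gap}
F^+(x)\ge(1-1/e)\,\mu\cdot x .
\end{equation}
Apply it to a maximizer in \eqref{eq:lp} and use $F^+(a)\ge F^+(x)$.

\emph{No tests.} Here $K_i=\{\nu:\nu\cdot r_i\ge0\}$, and a maximizer $\nu$ for $a_i$ has $\nu\cdot r_i=0$. Otherwise $\nu\ne p_i$ by Assumption \ref{as}, and a small multiple of $p_i-\nu$ could be added. If all these certificates are run at once, passed projects have expected return zero and failed ones have expected return at most zero. The investor is willing to fund PM's favorite basis, so $\Vs\ge F^+(a)$.

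\emph{Tightness.} Let there be no tests, at most one funded project, and $\mu_i=1$. Fix $q\in(0,1)$. Each project is good with probability $q/n$ and then returns $1/q-1$; otherwise it returns $-1$. Then $a_i=1/n$ and $\Vq=1-(1-1/n)^n$. Some project is good with probability $G\in[q-q^2/2,q]$. Let PM recommend a uniformly chosen good project when there is one. On an event of probability $G/q-G\le1-G$ in which all are bad, let him recommend a uniformly chosen project. A recommended project is good with probability $q$, and any other with probability at most $q$, so following the recommendation is optimal. Thus $\Vj\ge G/q\ge1-q/2$. Let $n\to\infty$ and $q\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ver}]
Take a pure optimal strategy that ignores projects outside $R$. At the first history at which all but one member of $R$ have been verified to have negative returns, let it fund the remaining member at once. That member is unverified or has a known nonnegative return, so it is bankable, and the change is optimal by Lemma \ref{lem:sep}. At any other history at which the strategy stops without funding, some member of $R$ has a nonnegative expected return. Let it fund that member.
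\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}(i)]
\emph{The guarantee.} For later use, let PM's payoff from $i$ be $v_i=\mu_i+\alpha r_i$ with $\alpha\ge0$. The theorem is the case $\alpha=0$. For $T\ge0$ put
\[
\phi_i(T)=\max\{\nu\cdot(v_i-T):\nu\in K_i,\ \nu\le p_i\}.
\]
Each $\phi_i$ is continuous, nonnegative, and nonincreasing, so we can fix $T\ge0$ with $T=\sum_i\phi_i(T)$. Lemma \ref{lem:bank} gives $\Vj\le T+\sum_i\phi_i(T)=2T$.

We claim that some maximizer $\nu_i$ has a dormant complement $p_i-\nu_i$. If $\mu_i\ge T$, every bankable $\nu'$ has $\nu'\cdot(v_i-T)\ge0$, so by \eqref{eq:extract} a maximizer of largest mass will do. If $\mu_i<T$ and $\alpha=0$, take $\nu_i=0$. Otherwise let $\nu_i$ be $p_i$ restricted to $\{r_i>z\}$, where $z=(T-\mu_i)/\alpha>0$. This measure is bankable and is a maximizer. On its complement, funding at once yields at most $p_i\cdot r_i\le0$. Verification at price $\kappa$ yields
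\[
\sum_{\omega:\,r_i(\omega)\le z}p_i(\omega)\bigl(r_i(\omega)^+-\kappa\bigr).
\]
If $z\le\kappa$, every term is nonpositive. If $z>\kappa$, the omitted terms are nonnegative, so the sum is at most $p_i\cdot(r_i^+-\kappa)\le0$. This proves the claim.

Run the certificates with pass measures $\nu_i$, and let $R$ be the passed set. If $R=\{i\}$, PM obtains $T+\phi_i(T)/|\nu_i|$ by Lemma \ref{lem:sep}. If $|R|\ge2$, use Lemma \ref{lem:ver}, and let $j$ minimize $\mu_j$ over $R$. The spillover is at least $\mu_j$. The expected return is at least that of $j$, since the investor could fund $j$ at once. So PM obtains at least $\nu_j\cdot v_j/|\nu_j|\ge T$. In total he obtains at least
\[
T\Pr(R\neq\emptyset)+\sum_i\phi_i(T)\prod_{j\ne i}(1-|\nu_j|)\ge T\Pr(R\ne\emptyset)+T\Pr(R=\emptyset)=T.
\]

\emph{Tightness} (with $\alpha=0$). Fix $0<t<1/2$ and consider two binary projects.
\begin{center}
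\begin{tabular}{cccccc}
\hline
Project & $\Pr(\text{good})$ & Good return & Bad return & Verification price & Spillover\\
\hline
1 & $t(1-t)$ & $1/t$ & $-1$ & $1-t$ & $1$\\
2 & $t^4$ & $1/t$ & $-t^2$ & $t^2(1-t)$ & $t^{-3}$\\
\hline
\end{tabular}
\end{center}
Both are dormant. Project $i$ is bankable exactly when its probability $q_i$ of being good is at least $t$. So $a=(1-t,t^3)$ and $\Vq=1+(1-t^3)(1-t)$.

Suppose the published posteriors satisfy $q_1\ge t$ and $q_2\le1/2$. We claim that project 2 is never funded unverified. If it were, Lemma \ref{lem:bank} would give $q_2\ge t$, and one of these strategies would be optimal:
\begin{enumerate}
\item[(a)] fund 2 at once;
\item[(b)] verify 1, fund it if good, and otherwise fund 2.
\end{enumerate}
Compare them with (c): verify 2, fund it if good, and otherwise fund 1. Project 1 has expected return at least $t$, so (c) beats (a) by at least $t/2-t^2>0$. Strategies (b) and (c) earn $1/t$ on the same event. Expected prices and losses are at least $1-t$ under (b) and at most $t^2+(1-t)^2<1-t$ under (c). This proves the claim.

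Fix a simultaneous policy and let $y=\Pr(q_1\ge t)$. A funded project is either good or unverified and bankable. So project 1 is funded with probability at most $t+y$. By the claim and Markov's inequality, project 2 is funded with probability at most
\[
t^4+\Pr(q_2>1/2)+(1-y)\Pr(q_2\ge t)\le3t^4+(1-y)t^3 .
\]
Hence $\Vs\le1+4t$, while $\Vq\to2$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}(ii)]
\emph{The guarantee.} Let $x$ attain \eqref{eq:lp}, and put $y_i=1-e^{-x_i}\le a_i$. Since $\sum_jx_j\le1$,
\[
y_i\prod_{j\ne i}(1-y_j)=(e^{x_i}-1)e^{-\sum_jx_j}\ge x_i/e .
\]
By \eqref{eq:safe}, $\Vs\ge\bar V/e$. We prove tightness in three steps.

\emph{Step 1: the economy.} Let $1/t\ge10$ be an integer, and set
\[
s=t^6,\quad \eta=t^9,\quad \kappa=1-s-\eta,\quad J=8/\eta,\quad \xi=\eta/16,\quad n=1/(t\xi).
\]
There are $n$ identical projects with $\mu_i=1$. Each is an \emph{evident} success with probability $\xi s$, a \emph{hidden} success with probability $\xi\eta$, and bad otherwise. A success returns $J$, and a bad project returns $-1$. An \emph{audit} costs $\kappa$ and reveals the state. A \emph{screen} costs $s$ and reveals whether the project is an evident success. The expected positive return is $\xi(s+\eta)J\le s$, which covers neither the expected loss nor more than the price of one test. So Assumption \ref{as} holds.

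Write a belief as $(f,g,b)$, the probabilities of evident, hidden, and bad. A bankable belief must deter an immediate audit, so $\kappa\ge b$. It must also deter a screen followed, if negative, by an audit, so $s+(1-f)\kappa\ge b$. These conditions read
\begin{equation}\label{eq:bank}
f+g\ge s+\eta,\qquad \sigma:=s+(1-f)\kappa-b=g+f(s+\eta)-\eta\ge0 .
\end{equation}
The belief with $f=s$ and $g=\eta$ satisfies both. It also has $gJ>1$, so rejecting without an audit is worse than funding, both before and after a screen. Hence it is bankable, and $a_i\ge\xi$. The first condition in \eqref{eq:bank} gives $a_i\le\xi$. Therefore
\[
\Vq=1-(1-\xi)^n\ge1-e^{-1/t}.
\]

Now fix any simultaneous policy. Call a profile of published posteriors \emph{typical} if $\sum_if_i\le t^4$ and $\sum_ig_i\le t^7$. These sums have means $t^5$ and $t^8$, so a profile is typical with probability at least $1-2t$. In a typical profile, \eqref{eq:bank} implies that every bankable project has
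\begin{equation}\label{eq:typ}
f_i\ge s/2,\qquad g_i\ge\eta/2,\qquad \sigma_i\le2t^7 .
\end{equation}

\emph{Step 2: in a typical profile, if all projects are bad, an optimal strategy funds one only if exactly one published posterior is bankable.} It suffices to treat pure strategies. An optimal strategy stops and collects $J$ as soon as it finds a success. It is therefore described by its \emph{negative path}: the tests it buys and the decision it makes while no success is found. Suppose this path ends by funding $j$.

Project $j$ is not audited on the path, since it would then be known to be bad. Nor is it screened. If it were, its probability of success would be $g_j/(1-f_j)\le2t^7<s$, contrary to Lemma \ref{lem:bank} and \eqref{eq:bank}. So $j$ is untested and its published posterior is bankable.

Suppose that some $i\ne j$ also has a bankable published posterior. Then $i$ is audited on the path. Otherwise, auditing it at the end and switching to it on a success would gain at least $g_ib_j(J+1)-\kappa>(\eta/2)(1/2)J-1>0$.

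Consider the point just before this audit. Let $C\ge\kappa$ be the expected remaining expenditure on tests, and let $Q$ be the probability that all remaining tests are negative. Negative results only lower success probabilities, so $1-Q\le\sum_l(f_l+g_l)\le2t^4$. The investor could deviate as follows. She screens $j$ now and funds it if the screen is positive. Otherwise she resumes the path, but at its end she audits $j$ and funds it only if it is a success.

Both plans collect $J$ on the same event. Expected prices and losses are $C+Qb_j$ under the original plan and $s+(1-f_j)(C+Q\kappa)$ under the deviation. By \eqref{eq:typ}, the deviation gains
\[
f_jC-s(1-Q)-Q\sigma_j\ \ge\ t^6\bigl(\tfrac14-2t^4-2t\bigr)>0 .
\]
This contradiction proves Step 2.

\emph{Step 3: counting.} The published posteriors are bankable independently, with probabilities $y_i$. Pooling the bankable posteriors of $i$ gives a bankable measure below $p_i$, so $y_i\le\xi$. With $Y=\sum_iy_i$, exactly one is bankable with probability
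\[
\sum_iy_i\prod_{j\ne i}(1-y_j)\le\frac{Ye^{-Y}}{1-\xi}\le\frac1{e(1-\xi)} .
\]
Some project is a success with probability at most $2t^5$. Hence
\[
\Vs\le2t+2t^5+\frac1{e(1-\xi)} .
\]
As $t\to0$, this bound tends to $1/e$ while $\Vq\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Remove the screens from the last economy. The same calculation gives $a_i=\xi$. Running all the certificates and applying Lemma \ref{lem:ver} yields $\Vs=\Vq=1-(1-\xi)^n$. Take $t$ small.
\end{proof}

Proposition \ref{prop:embed} needs projects on which all nearly optimal strategies make nearly the same decision, so that tie-breaking is of little use to PM. The \emph{regret} of a stand-alone strategy is the optimal value minus its payoff.

\begin{lemma}\label{lem:rigid}
For $x\in(0,1)$ and $\eta>0$ there is a dormant binary project with one test, whose stand-alone funding probability $a$ lies in $[x,x+\eta]$, with the following property. At any belief, run a pure strategy with regret $\delta$ and a pure optimal strategy on the same sequence of test outcomes. Their funding decisions differ with probability at most $\eta(1+\delta)$.
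\end{lemma}

\begin{proof}
Let the state be $\theta=\pm1$, and let $q=\Pr(\theta=1)$. The test reports $\theta$ correctly with probability $e^h/(1+e^h)$ and costs $h\tanh(h/2)$, where $h>0$ is small. Put
\[
H(q)=(2q-1)\ln\frac q{1-q},\qquad \Phi(q',q)=H(q')-H(q)-H'(q)(q'-q).
\]
Since $H''(q)=(q(1-q))^{-2}\ge16$, we have $\Phi(q',q)\ge8(q'-q)^2$. Let $q_L=x/(1+x)$, $q_H=1/(1+x)$, and $\Delta=q_H-q_L$. The prior is $q_L$. Choose the two returns so that the expected return is the increasing affine function
\[
m(q)=\Phi(q,q_L)-\Phi(q,q_H).
\]

Start at $q\in(0,1)$, and consider a strategy that stops after $\tau$ tests, with $\E\tau<\infty$, at the belief $q_\tau$. The expectation of $\theta$ times the log-odds at a belief $q'$ is $H(q')$. Each test adds to this product an independent increment with mean $h\tanh(h/2)$. By Wald's identity, the expected expenditure is $\E H(q_\tau)-H(q)=\E\Phi(q_\tau,q)$.

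Let $A$ be the event of funding. Put $X=\max\{q,q_H\}$ on $A$ and $X=\min\{q,q_L\}$ off $A$. We claim that
\begin{equation}\label{eq:rigid}
8\Delta^2\,\E(q_\tau-X)^2\le\delta+\varepsilon_h,
\end{equation}
where $\delta$ is the regret and $\varepsilon_h\to0$ as $h\to0$, uniformly over beliefs and strategies.

If $q_L<q<q_H$, the payoff equals $\Phi(q,q_L)-\E\Phi(q_\tau,X)$. The strategy that samples until the belief leaves $(q_L,q_H)$, and funds at the upper end, has $\E\Phi(q_\tau,X)\le\varepsilon_h$, because a test moves the belief by at most $h/4$. So every strategy has $\E\Phi(q_\tau,X)\le\delta+\varepsilon_h$, which gives \eqref{eq:rigid}.

If $q\ge q_H$, the shortfall from funding at once is $\E[\Phi(q_\tau,q)+\mathbf 1_{A^c}m(q_\tau)]$. On $A$ the integrand is at least $8(q_\tau-q)^2$. Off $A$ with $q_\tau\le q_H$, it is at least $\Phi(q_\tau,q_L)$, because $\Phi(q_\tau,q)\ge\Phi(q_\tau,q_H)$. Off $A$ with $q_\tau>q_H$, it is at least $m(q_H)\ge8\Delta^2$. Thus $q$ is bankable and \eqref{eq:rigid} holds. Symmetrically, each $q\le q_L$ is dormant and satisfies \eqref{eq:rigid}. At $q\in\{0,1\}$ beliefs do not move and a wrong decision costs at least $8\Delta^2$, so \eqref{eq:rigid} holds there too.

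Since $q_H$ is bankable, $a\ge q_L/q_H=x$. Applying \eqref{eq:rigid} to immediate funding shows that every bankable belief is at least $q_H-o(1)$. So $a\le x+\eta$ for small $h$.

Now let $(\tau',X')$ belong to an optimal strategy. The decision of whichever strategy stops first determines a sign $\zeta$, known at time $\min\{\tau,\tau'\}$, with $|X-X'|=\zeta(X-X')$. Optional stopping gives $\E[\zeta(q_\tau-q_{\tau'})]=0$. Therefore
\[
\Delta\Pr(X\ne X')\le\E|X-X'|\le\E|X-q_\tau|+\E|X'-q_{\tau'}|\le\sqrt{\delta+\varepsilon_h}\,/\Delta .
\]
For small $h$ this gives $\Pr(X\ne X')\le\eta+\delta/(2\eta\Delta^4)$. Finally, multiply the returns and the price by $1/(2\eta^2\Delta^4)$. This rescales regrets and leaves optimal behavior unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Label the projects so that $\mu_1\le\dots\le\mu_n$, and write $[i]=\{1,\dots,i\}$. Choose a small $\eta_n>0$. For $i=n,\dots,1$, take project $i$ from Lemma \ref{lem:rigid} with parameters $(x_i,\eta_i)$, let $B_i=\max|r_i|$, and set $\eta_{i-1}=\min\{\eta_i,1/(2n^2B_i)\}$.

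Fix a simultaneous policy and condition on its published posteriors $\beta_i$. Let $Z_i$ consist of the state of $i$ and its infinite sequence of test outcomes. The $Z_i$ are independent. For each project and belief, fix a pure optimal stand-alone strategy, and let $R$ be the set of projects that these strategies would fund. Define
\[
G_i=\{i\notin\spn(R\cap[i-1])\},\qquad S^*=\{i\in R:G_i\text{ occurs}\}.
\]
Then $S^*$ is a minimum-weight basis of $R$. The investor can fund $S^*$ by visiting $1,\dots,n$ and running each stand-alone strategy whenever the project still fits. This earns her $\sum_i\Pr(G_i)W_i(\beta_i)$.

Take any optimal strategy, and let $S$ be its funded set. Conditional on $(Z_j)_{j\ne i}$ and on any private randomization, it acts on $i$ as a pure stand-alone strategy, with some regret $\delta_i$. The event $G_i$ is determined by the same conditioning. Put
\[
\Lambda=\sum_i\E[\delta_i\mathbf 1_{G_i}]<\infty,\qquad d_i=\Pr(S\cap[i]\ne S^*\cap[i]),\qquad d_0=0 .
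\]
If $S$ and $S^*$ agree on $[i-1]$ and $G_i$ fails, then neither contains $i$. Lemma \ref{lem:rigid} therefore gives $d_i\le d_{i-1}+\eta_i(1+\Lambda)$, and so $d_i\le n\eta_i(1+\Lambda)$. For the same reason, project $i$ contributes at most
\[
\Pr(G_i)W_i(\beta_i)-\E[\delta_i\mathbf 1_{G_i}]+B_id_{i-1}
\]
to her payoff. Optimality now implies $\Lambda\le\sum_iB_id_{i-1}\le(1+\Lambda)/2$. Hence $\Lambda\le1$ and $\Pr(S\ne S^*)\le2n\eta_n$.

Average over the published posteriors. They are independent, so $R$ is distributed as $R(y)$ for some $y$. Lemma \ref{lem:bank}, applied to each project alone, gives $y_i\le a_i\le x_i+\eta_n$. PM's payoff is at most $F^-(y)+2n\eta_n\sum_i\mu_i$. Since $F^-$ is uniformly continuous, a small enough $\eta_n$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:port}]
\emph{Part (i).} For $x\in P(M)\cap(0,1)^n$, the economy of Proposition \ref{prop:embed} has $\Vj\ge F^+(x)\ge(1-1/e)\mu\cdot x$, by Theorem \ref{thm:seq} and \eqref{eq:gap}. Such $x$ are dense in $P(M)$, so the first inequality follows.

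For the second, take any economy, put $\rho_0=\Vs/\Vj$, and let $x$ attain \eqref{eq:lp}. Choose $y\le x$ with $F^-(y)\ge\gamma(M)\bar V$. For $u\in(0,1]$ let
\[
\psi(u)=\sum_i\mu_iy_i\Pr\bigl(i\notin\spn(R(uy)\setminus\{i\})\bigr).
\]
Then $\psi(u)\le\bar V$, and \eqref{eq:safe} gives $u\psi(u)\le\Vs\le\rho_0\bar V$. Give the members of $R(y)$ independent uniform arrival times in $[0,1]$, and select a basis greedily in order of arrival. Its expected weight is $\int_0^1\psi(u)\,du$, and this is at least $F^-(y)$. Hence
\[
\gamma(M)\le\int_0^1\min\{1,\rho_0/u\}\,du=\rho_0(1-\ln\rho_0).
\]
Let $\rho_0$ tend to $\rho(M)$, which is at least $1/n$ because PM can certify a single project.

\emph{Part (ii).} Let $x$ attain \eqref{eq:lp}, and put $y=(1-\epsilon)x$ with $\epsilon=\sqrt{\ln k/k}$. By the Chernoff bound, $\Pr(|R(y)|\ge k)\le e^{-\epsilon^2k/2}=k^{-1/2}$. So \eqref{eq:safe} gives $\Vs\ge(1-\epsilon)(1-k^{-1/2})\bar V$.

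For the converse, apply Proposition \ref{prop:embed} to $\ell$ ordinary projects with $\mu_i=1$ and $x_i=\ell^{-2/3}$, and one project with $\mu_0=k\ell$ and $x_0=1/\ell$. As $\ell\to\infty$, $\Vj\ge F^+(x)\ge2k-o(1)$. For $y\le x$, let $U$ count the ordinary projects in $R(y)$, and let $\lambda=\E U$. The lightest basis contains project $0$ only if $U<k$, so
\[
2k-F^-(y)\ge(k-\lambda)^++k\Pr(U\ge k).
\]
The law of $U$ is within total variation distance $\sum_{i\ge1}y_i^2\le\ell^{-1/3}$ of the Poisson law with mean $\lambda$ (Le Cam 1960). Let $\lambda_0=k-\frac12\sqrt{k\ln k}$. If $\lambda\le\lambda_0$, the first term is at least $\frac12\sqrt{k\ln k}$. If $\lambda>\lambda_0$, the second is at least $k\Pr(\mathrm{Poisson}(\lambda_0)\ge k)-k\ell^{-1/3}$, and this Poisson tail equals $k^{-1/8+o(1)}$ by Stirling's formula. Letting $\ell\to\infty$, the worst-case share is at most $1-\frac14\sqrt{\ln k/k}$ for large $k$.

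\emph{Part (iii).} By (i) it suffices to make $\gamma(M)$ small. The failure of non-adaptive rules is due to Feldman, Svensson, and Zenklusen (2021). We give a direct argument in the form needed here.

Take a rooted tree of depth $L$ in which each internal node has $m$ groups of $m$ children, with $m$ large. Represent the nodes by real vectors. The root is a basis vector, and each group of children of $v$ consists of $w+v,w+2v,\dots,w+mv$, where $w$ is a new basis vector. Let $M$ be the linear matroid on the non-root nodes. Any two children in one group span their parent. A set with one node from each group is independent, so $x\equiv1/m$ lies in $P(M)$. Give nodes at depth $d$ the weight $m^{1-2d}$, so that $\mu\cdot x=L$.

Since $F^-$ is affine in each coordinate, it is maximized by some $y$ equal to $1/m$ on a set $I$ and to zero elsewhere. Let $s(v)$ be the probability that $v$ is spanned by its strict descendants in $R(y)$. These are lighter than $v$, so $v$ is then excluded from the lightest basis. For a uniformly random path $v_1,\dots,v_L$ down from the root,
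\begin{equation}\label{eq:path}
F^-(y)\le\E\sum_{d=1}^L\mathbf 1\{v_d\in I\}\bigl(1-s(v_d)\bigr).
\end{equation}

Let $Q(v)$ be the probability that a random path down from $v$ meets $I$ strictly below $v$, and let $\delta=1/(2L)$. We claim that, for large $m$, a node $v$ of height $j$ with $Q(v)>j\delta$ has $s(v)\ge1-\delta$. This is vacuous for leaves. For $j\ge1$, more than a fraction $\delta$ of the children $c$ have $c\in I$ or $Q(c)>(j-1)\delta$. By induction, each such child is spanned by the members of $R(y)$ in its own subtree with probability at least $1/m$, independently of the others. At least $\delta m/2$ groups contain at least $\delta m/2$ such children. Each of these groups independently spans $v$ with probability at least a constant $c_\delta>0$ that does not depend on $m$. Thus $1-s(v)\le(1-c_\delta)^{\delta m/2}\le\delta$ for large $m$.

By the claim, nodes with $Q(v)>1/2$ contribute at most $L\delta=1/2$ to \eqref{eq:path}. A node of $I$ with $Q(v)\le1/2$, once reached, is the last node of $I$ on the path with probability at least $1/2$. So the path meets at most two such nodes in expectation. Hence $\gamma(M)\le5/(2L)$.
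\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alpha}]
The guarantee $1/2$ was proved for all $\alpha\ge0$ in the proof of Theorem \ref{thm:sim}(i). With arbitrary tests, Lemma \ref{lem:bank} gives $\Vj\le\bar V+\alpha\,\E\max_ir_i^+$. Full disclosure is a simultaneous policy and earns at least the second term. The certificates in the proof of Theorem \ref{thm:sim}(ii) earn at least $\bar V/e$, since an optimal strategy has a nonnegative expected return. Hence $\Vj\le(1+e)\Vs$.

For the upper bounds, multiply all returns and prices in the two examples of Theorem \ref{thm:sim} by a factor tending to zero. The investor's optimal strategies are unchanged, and the term $\alpha r_i$ vanishes in the limit.
\end{proof}

\end{document}
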